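# Consistent Multi-Label Classification under Instance-Dependent Inexact Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial and complementary multi-label learning, an annotator rules out some irrelevant labels of each instance. The estimation error bounds of Wang et al. (2026) use the class priors and require each label to be ruled out at the same rate on all instances. The instance-dependent case was left open. We extend their bounds, for both the Hamming loss and the ranking loss, to unknown instance-dependent rates, using only a bound on the number of relevant labels as extra information about those labels. Suppose that labels are queried independently and that each rate is an unknown label factor times an unknown function of the instance. Under positivity and overlap conditions, we obtain Bayes consistency for every measurable such function, provided that no instance has all labels relevant. If the number of relevant labels ranges over $K$ consecutive positive values, we show that the minimax rate for finite-dimensional models is $n^{-1/(2K)}$. With $q$ labels, at most $k$ of them relevant, the method also handles up to $q-4k$ instance-dependent factors. For constant rates, our bounds have the order of the earlier ones and need no lower bound on the risk.

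## 1 Introduction

Multi-label classification (MLC) assigns a set of labels to each instance, and exact label sets are costly to collect. Partial multi-label learning works with a superset of the relevant labels. Complementary multi-label learning works with some of the irrelevant labels, which is the same information. The quantity linking these data to the true labels is the *exclusion rate* $p_j(x)$, the probability that label $j$ is ruled out when it is irrelevant to $x$.

Most consistency results assume that this rate does not depend on $x$. CCMN (Xie & Huang, 2023) estimates constant rates from anchor points. COMES (Wang et al., 2026) uses the class priors instead and obtains estimation error bounds for the Hamming and ranking losses (their Theorems 3 and 6). Its authors leave instance dependence as an open problem. Recent work on multi-class complementary labels also assumes instance independence (Mai et al., 2026). Yet an annotator will rule out more labels on a clear image than on a blurred one. Section 3.1 shows that this alone can make COMES inconsistent.

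Related work handles instance dependence through other information. Propensity weighting assumes that the rates are supplied (Bekker et al., 2019; Schultheis & Babbar, 2021; Coudray et al., 2022). Other methods tie the rates to the class posterior (He et al., 2018), model both parametrically (Furmańczyk et al., 2022), or use several noisy copies of each label (Liu et al., 2023). ComRank (Zhu et al., 2025) proves consistency of a ranking surrogate under its uniform and biased models of complementary labels. Li et al. (2022) use label correlations to estimate constant noise rates. We know of no earlier bound for unknown instance-dependent rates that uses one annotation per instance and no model of the posterior.

**Table 1.** What determines the exclusion rates.

| Approach | Instance-dependent | Source of the rates |
|---|---|---|
| CCMN | no | anchor points |
| COMES | no | class priors |
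| Propensity weighting | yes | supplied to the learner |
| Furmańczyk et al. (2022) | yes | parametric posterior and rates |
| This paper | yes | class priors, factor structure, label cardinality |

Our starting point is that, if at most $k$ labels are relevant, any product of $k+1$ label indicators is zero. Its inverse-rate estimate therefore has mean zero under the correct rates. The mean is positive if all $k+1$ rates are overestimated. This yields a test for the rates that is valid for every posterior. We make three contributions.

- We characterize exactly which pairs of rate vectors can generate the same candidate sets, and we give an estimator of the rates (Theorems 1 and 2).
- We extend both estimation error bounds of COMES to instance-dependent rates and deduce universal consistency (Theorems 3 and 4, Corollary 2).
- We prove lower bounds that match in $n$. For one instance factor, we also show that none of the structural assumptions can be dropped (Theorems 5 and 6).

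## 2 Preliminaries

This section fixes the risks and the observation model.

### 2.1 Multi-Label Classification

Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y=\{1,\dots,q\}$ with $q\ge2$. An instance $x$ has relevant set $Y\subseteq\mathcal Y$ with indicator vector $y$. Write $\pi_j=p(y_j=1)$ and $\nu_j(x)=p(y_j=0\mid x)$. For scores $g=(g_1,\dots,g_q)$ and a binary loss $\ell$, the Hamming and ranking risks are

$$R_{\rm H}^\ell(g)=\frac1q\sum_j\mathbb E\,\ell(g_j,y_j),$$

$$R_{\rm R}^\ell(g)=\sum_{j<l}\mathbb E\big[(1-y_j)y_l\,\ell(g_j-g_l,0)+y_j(1-y_l)\,\ell(g_j-g_l,1)\big].$$

The *ramp loss* is $\ell(t,0)=\min\{1,\max\{0,(1+t)/2\}\}$ and $\ell(t,1)=1-\ell(t,0)$. On $\pm1$ scores it gives the 0-1 Hamming risk $R_{\rm H}^{0\text{-}1}$. On integer scores it gives the 0-1 ranking risk $R_{\rm R}^{0\text{-}1}$, where a tie costs $1/2$. The corresponding Bayes risks are $R_{\rm H}^*$ and $R_{\rm R}^*$.

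Each $g_j$ belongs to a class $\mathcal G$ of functions bounded by $C_{\mathcal G}$. On $[-2C_{\mathcal G},2C_{\mathcal G}]$, the loss is $L_\ell$-Lipschitz with values in $[0,C_\ell]$.

### 2.2 Multi-Label Classification under Inexact Supervision

The learner receives $n$ i.i.d. pairs $(x_i,S_i)$, where the candidate set satisfies $S\supseteq Y$. As in the bounds for COMES, the priors $\pi_j$ are known. Put

$$z_j=\mathbb I(j\notin S),\qquad p_j(x)=p(z_j=1\mid x,y_j=0),\qquad w_j^*(x)=1/p_j(x).$$

Then $\mathbb E[w_j^*z_j\mid x]=\nu_j(x)$.

We write $\hat{\mathbb E}$ for the sample mean and $n_j=n\hat{\mathbb E}z_j$. The Rademacher complexity is $\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|n^{-1}\sum_i\sigma_if(x_i,S_i)|$, with independent uniform signs $\sigma_i$. Throughout, $\delta\in(0,1)$ and $\iota=\ln(4/\delta)$. We make the usual assumptions that suprema are measurable, classes are separable, and empirical risk minimizers exist.

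## 3 Methodology

We describe the generation processes, estimate the weights $w^*$, and then insert them into first- and second-order risk estimators.

### 3.1 Data Generation Process

The instance-dependent results use two assumptions.

**Assumption 1 (independent queries).** Given $(x,Y)$, the $z_j$ are independent with means $(1-y_j)p_j(x)$. Moreover, $p_j(x)\ge1/B$ for a known $B$.

**Assumption 2 (label cardinality).** Almost surely $k_0\le|Y|\le k$, for known integers $0\le k_0\le k\le q-1$. We set $K=k-k_0+1$.

With $k_0=0$ and $k=q-1$, Assumption 2 says only that $Y\ne\mathcal Y$. We treat three cases.

**Case-0 (constant rates).** Each $p_j(x)$ is a positive constant, and neither assumption is required. This is the setting of COMES.

**Case-I (one instance factor).** Both assumptions hold, and $p_j(x)=a_je(x)$ for unknown numbers $a_j$ and an unknown measurable function $e$. In addition, the labels overlap:

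$$\lambda:=\min_{j,l}\mathbb E\min\{\nu_j(x),\nu_l(x)\}>0.$$

Since $\lambda\ge1-2\max_j\pi_j$, overlap is automatic when all priors are below $1/2$. In this case we put $V=\mathrm{span}\{(1,\dots,1)\}$.

**Case-II (many instance factors).** Both assumptions hold, and $(\ln p_j(x))_j\in b+V$ for all $x$. The vector $b$ is unknown. The subspace $V\subseteq\mathbb R^q$ is known, and each of its nonzero vectors has more than $2k$ positive entries or more than $2k$ negative entries.

To quantify this condition, let $\|v\|_{(r)}$ be the least $t\ge0$ such that at most $r$ entries of $v$ exceed $t$ and at most $r$ lie below $-t$. Let $\Lambda$ be the least nonnegative number with $\|v\|_\infty\le\Lambda\|v\|_{(2k)}$ on $V$. It is finite by homogeneity and compactness.

For example, split the labels into groups of size greater than $2k$ and give each group its own instance factor. Then $\Lambda=1$. A generic subspace of dimension $q-4k$ also qualifies, because its nonzero vectors have at least $4k+1$ nonzero entries.

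**Example 1.** Let $q=3$, let $Y$ be a uniform singleton, and take two equally likely instances. All rates equal $1$ on the first and $1/2$ on the second. This is Case-I with $K=1$. COMES weights each exclusion by $(1-\pi_j)n/n_j\to4/3$. Its Hamming objective therefore converges to the risk of a problem with $\nu_j=8/9$ and $4/9$ on the two instances, whereas the true value is $2/3$ on both. With the logistic loss and a flexible model, it eventually declares every label relevant on the second instance. Its excess Hamming risk tends to $1/6$.

The following product identity also underlies unbiased losses for missing labels with known rates (Schultheis & Babbar, 2021).

**Lemma 1.** Under Assumption 1, for every $A\subseteq\mathcal Y$ and all weights $w_j(x)$,

$$\mathbb E\Big[\prod_{j\in A}(1-w_jz_j)\,\Big|\,x,Y\Big]=\prod_{j\in A\setminus Y}(1-w_jp_j).$$

We use it to learn the rates. The next theorem describes the information available at a single instance.

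**Theorem 1.** Let $p,p'\in(0,1]^q$. The following are equivalent.

1. There are two laws on label sets of size at most $k$ that give the same law of $S$ under independent queries with rates $p$ and $p'$, respectively.
2. We have $|\{j:p_j<p_j'\}|\le k$ and $|\{j:p_j>p_j'\}|\le k$.

Both results are proved in Appendix B.1. The criterion has the same form as the one for codes correcting asymmetric errors (Varshamov, 1973).

Theorem 1 also shows that the threshold $2k$ in Case-II cannot be lowered below $k$. Suppose that a nonzero $v\in V$ has at most $k$ entries of each sign. Apply the theorem with $\ln p'-\ln p=v$, and place the two laws on two equally likely instances in either order. The two problems have the same data distribution and priors, but different posteriors.

### 3.2 Weight Estimation

In Case-0 we use the COMES weights $\hat w_j=(1-\pi_j)n/n_j$, with $\hat w_j=0$ if $n_j=0$.

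In the other two cases, call $w:\mathcal X\to[1,B]^q$ *admissible* if $\ln w(x)-\ln w(x')\in V$ for all $x,x'$. Let $\mathcal W$ be any class of admissible functions. For $w,v\in\mathcal W$, let $\mathcal A_{w,v}(x)$ be the family of $(k+1)$-subsets of $\{j:w_j(x)<v_j(x)\}$. Define

$$T_{w,v}=\sum_{A\in\mathcal A_{w,v}(x)}\prod_{j\in A}(1-w_jz_j),\qquad 
\Gamma_{w,v}=\min_{Y':\,k_0\le|Y'|\le k}\ \sum_{A\in\mathcal A_{w,v}(x)}\ \prod_{j\in A\setminus Y'}\Big(1-\frac{w_j}{v_j}\Big).$$

Both are computable from the data and bounded in absolute value by $N=\binom q{k+1}B^{k+1}$. Every $A$ above contains an irrelevant label, so Lemma 1 gives

$$\mathbb E[T_{w,v}\mid x]=0\ \text{ if }w=w^*,\qquad \mathbb E[T_{w,v}\mid x]\ge\Gamma_{w,v}(x)\ \text{ if }v=w^*.\tag{1}$$

Thus $T_{w,v}$ tests $w$ against $v$. Following the minimum-distance principle of Yatracos (1985), we score $w$ by its worst comparison and by its fit to the priors:

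$$\hat J(w)=\max\Big\{\sup_{v\in\mathcal W}\frac{\hat{\mathbb E}T_{w,v}}N,\ \ \sup_{v\in\mathcal W}\frac{\hat{\mathbb E}[\Gamma_{v,w}-T_{v,w}]}N,\ \ \max_j\frac{|\hat{\mathbb E}[w_jz_j]-(1-\pi_j)|}B\Big\}.\tag{2}$$

Let $\hat w$ minimize $\hat J$ over $\mathcal W$ to within $1/n$. We measure its error by

$$\Delta(w)=\frac1q\sum_j\hat{\mathbb E}\big[z_j|w_j-w_j^*|\big].$$

Let $\mathcal F$ consist of the functions $T_{w,v}/N$, $\Gamma_{w,v}/N$, $w_jz_j/B$ and $|w_j-w_j^*|z_j/B$, for $w,v\in\mathcal W$ and $j\in\mathcal Y$.

**Theorem 2.** Consider Case-I or Case-II. Fix any $w^\circ\in\mathcal W$, put $\rho=\sum_j\mathbb E|p_j-1/w_j^\circ|$, and let

$$\epsilon\ge2\mathfrak R_n(\mathcal F)+\sqrt{2\iota/n}+2\rho.$$

With probability at least $1-\delta/2$, we have $\hat J(\hat w)\le3\epsilon$, and every $w\in\mathcal W$ with $\hat J(w)\le3\epsilon$ satisfies $\Delta(w)\le\bar\Delta$, where

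$$\bar\Delta=\begin{cases}\dfrac B\lambda\Big[8\Big(5N\epsilon\big/\tbinom{q-k_0}K\Big)^{1/K}+27\epsilon\Big]&\text{in Case-I},\\[3mm]4qB^3\Lambda\,(10\epsilon)^{1/(k+1)}+7B\epsilon&\text{in Case-II}.\end{cases}$$

Appendix B.2 gives the proof. The class $\mathcal W$ may be misspecified, which is accounted for by $\rho$. The complexity of $p(Y\mid x)$ does not enter the bound. In Case-0 we set $\bar\Delta=0$.

### 3.3 First-Order Strategy

We combine the weights with the absolute-value correction (Kiryo et al., 2017; Lu et al., 2020):

$$\tilde R_{\rm H}(g)=\frac1q\sum_j\Big(\big|\hat{\mathbb E}[(1-\hat w_jz_j)\ell(g_j,1)]\big|+\hat{\mathbb E}[\hat w_jz_j\ell(g_j,0)]\Big).\tag{3}$$

In Case-0 this is exactly the COMES-HL objective. Let $\tilde g_{\rm H}$ minimize it over $\mathcal G^q$. Put $B_j=\sup_xw_j^*(x)$ and $\mathfrak R_n^j(\mathcal G)=\mathfrak R_n(\{w_j^*z_jg:g\in\mathcal G\})$, which is at most $B_j\mathfrak R_n(\mathcal G)$. Define

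$$\Psi_n=\frac1q\sum_j\Big(L_\ell\mathfrak R_n^j(\mathcal G)+C_\ell\sqrt{\frac{(1-\pi_j)B_j\iota}n}+\frac{C_\ell B_j\iota}n\Big).$$

**Theorem 3.** There is a universal constant $c$ such that, in each of the three cases, with probability at least $1-\delta$,

$$R_{\rm H}^\ell(\tilde g_{\rm H})-\inf_{g\in\mathcal G^q}R_{\rm H}^\ell(g)\le c\Big(L_\ell\mathfrak R_n(\mathcal G)+C_\ell\sqrt{\iota/n}+\Psi_n\Big)+4C_\ell\bar\Delta.$$

The proof is in Appendix B.3. Instance dependence costs one additive term, and $\mathcal G$ need not contain a Bayes classifier.

In Case-0, let $\mathfrak R_{n_j,p_j}$ be the complexity on $n_j$ points from $p(x\mid z_j=1)$. Then $\mathfrak R_n^j(\mathcal G)=\mathbb E[\frac{n_j}{np_j}\mathfrak R_{n_j,p_j}(\mathcal G)]$ and $\mathbb E\frac{n_j}{np_j}=1-\pi_j$. The second term of $\Psi_n$ equals $C_\ell(1-\pi_j)\sqrt{\iota/\mathbb En_j}$ and dominates the third once $\mathbb En_j\ge\iota$. We thus recover the order of Theorem 3 of Wang et al. (2026). We need neither their positive lower bound $\alpha$ on the partial risks nor independence between their duplicated datasets.

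### 3.4 Second-Order Strategy

Assume that $\ell(t,0)+\ell(t,1)=M$ for a constant $M$, as holds for the sigmoid and ramp losses. Define

$$\hat R_{\rm R}(g)=\sum_{j<l}\hat{\mathbb E}\big[\hat w_jz_j\,\ell(g_j-g_l,0)+\hat w_lz_l\,\ell(g_j-g_l,1)\big],\qquad\tilde R_{\rm R}=|\hat R_{\rm R}-\beta|+\beta.\tag{4}$$

Here $\beta$ is a flooding level (Ishida et al., 2020) with $0\le\beta\le C_0:=M\sum_{j<l}p(y_j=y_l=0)$. In Case-0 this is the COMES-RL objective. Let $\tilde g_{\rm R}$ minimize $\tilde R_{\rm R}$ over $\mathcal G^q$.

**Theorem 4.** There is a universal constant $c$ such that, in each of the three cases, with probability at least $1-\delta$,

$$R_{\rm R}^\ell(\tilde g_{\rm R})-\inf_{g\in\mathcal G^q}R_{\rm R}^\ell(g)\le q(q-1)\big(c\Psi_n+2C_\ell\bar\Delta\big).$$

This is also proved in Appendix B.3. It extends Theorem 6 of Wang et al. (2026) and removes their positive lower bound $\gamma$ on the risk. Two consequences follow for both strategies.

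**Corollary 1.** Fix a feature map $\phi:\mathcal X\to\mathbb R^m$. Let $\mathcal W$ consist of all $w:\mathcal X\to[1,B]^q$ of the form $\ln w=b+\Theta\phi$, where the columns of $\Theta$ lie in $V$. Then $\mathfrak R_n(\mathcal F)\le C(q,B)\sqrt{m/n}$. Suppose also that $w^*\in\mathcal W$, $n\ge m$ and $\mathfrak R_n(\mathcal G)=O(\sqrt{m/n})$. With the other parameters fixed, both estimation errors are

$$O\big((m/n)^{1/(2K)}\big)\ \text{ in Case-I},\qquad O\big((m/n)^{1/(2k+2)}\big)\ \text{ in Case-II}.$$

**Corollary 2.** Fix $B$, $k_0$, $k$ and $V$, and use the ramp loss with $\beta=0$. For each strategy there are distribution-independent classes $\mathcal W_n,\mathcal G_n$ such that, for every problem in Case-I or Case-II with these parameters,

$$R_{\rm H}^{0\text{-}1}(\tilde g_{\rm H})\to R_{\rm H}^*\quad\text{and}\quad R_{\rm R}^{0\text{-}1}(\tilde g_{\rm R})\to R_{\rm R}^*\quad\text{almost surely}.$$

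Both are proved in Appendix B.4. Corollary 2 requires no smoothness of the instance factors or the posterior.

**Remark 1.** Allowing for instance dependence need not slow learning when it is absent. In Corollary 1, choose a constant $w$ whenever one satisfies $\hat J(w)\le3\epsilon$. Theorem 2 still applies. If the true rates are constant, then $w^*$ passes this test on the event used in Appendix B.2, so a constant is chosen. The last term of (2) then gives $\Delta(w)=\frac1q\sum_j|\hat{\mathbb E}[(w_j-w_j^*)z_j]|\le4B\epsilon$, and the rate is $\sqrt{m/n}$.

## 4 Optimality

We now show that the exponents above are unavoidable and examine the assumptions of Case-I.

### 4.1 Minimax Rates

Let $\mathcal P_m$ be the set of Case-I problems on a domain of $m\ge2$ points, with $B=2$ and $\lambda\ge1/(4q)$. The infima below range over all learners that receive the sample and the priors.

**Theorem 5.** There are constants $c_q,C_q>0$, depending only on $q$, such that the following hold.

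(a) If $1\le k_0\le k\le q-1$ and $n\ge m$, then

$$c_q\Big(\frac mn\Big)^{\frac1{2K}}\le\inf_{\hat g}\sup_{\mathcal P_m}\mathbb E\big[R_{\rm H}^{0\text{-}1}(\hat g)-R_{\rm H}^*\big]\le C_q\Big(\frac mn\Big)^{\frac1{2K}},$$

$$c_q\,n^{-\frac1{2K}}\le\inf_{\hat g}\sup_{\mathcal P_m}\mathbb E\big[R_{\rm R}^{0\text{-}1}(\hat g)-R_{\rm R}^*\big]\le C_q\Big(\frac mn\Big)^{\frac1{2K}}.$$

(b) Consider Case-II with $k_0=0$, $k\ge1$, $B=2$ and any $V\neq\{0\}$. There is a two-element class $\mathcal G$ on two points such that every learner with output in $\mathcal G^q$ has worst-case expected Hamming estimation error at least $c_qn^{-1/(2k+2)}$.

Appendix B.5 contains the proof. In part (a), the exponent depends only on the number of possible cardinalities. The rate is $n^{-1/2}$ exactly when $|Y|$ is known, which includes multi-class complementary-label learning. Part (b) matches Corollary 1 in $n$ for every nonzero subspace allowed in Case-II.

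### 4.2 Necessity of the Assumptions

**Theorem 6.** Let $q=3$. No learner is consistent for the Hamming loss on all Case-I problems after any one of the following changes:

1. allowing $Y=\mathcal Y$;
2. dropping independence of the queries;
3. allowing $\lambda=0$;
4. allowing rank-two rates $p_j(x)=a_je(x)+a_j'e'(x)$.

The counterexamples are in Appendix B.6. All their rates are at least $1/9$.

## 5 Conclusion

A bound on the label cardinality, together with the class priors, suffices for consistent learning under unknown instance-dependent rates with factor structure. The resulting bounds extend those of COMES and have optimal exponents in the sample size.

The results are statistical: we report no experiments and do not claim that (2) can be minimized efficiently. Three questions remain open. They are the optimal dependence on $q$ and $B$, the dependence of the ranking rate on $m$, and the gap between the thresholds $k$ and $2k$ in Case-II.

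## A Summary of the Algorithm

1. In Case-0, set $\hat w_j=(1-\pi_j)n/n_j$. Otherwise, minimize (2) over $\mathcal W$ to within $1/n$.
2. On the same sample, minimize (3) for the Hamming loss or (4) for the ranking loss.

## B Proofs

### B.1 Proofs of Lemma 1 and Theorem 1

Given $(x,Y)$, the factors $1-w_jz_j$ are independent. Their means are $1$ for $j\in Y$ and $1-w_jp_j$ otherwise. This proves Lemma 1.

Suppose that $p_j<p_j'$ on a set $A$ of size $k+1$. By Lemma 1, $\prod_{j\in A}(1-z_j/p_j')$ has mean zero under rates $p'$. Under rates $p$, its mean is at least $\prod_{j\in A}(1-p_j/p_j')>0$. The laws of $S$ therefore differ. By symmetry, statement 1 implies statement 2.

Conversely, let $r_j=\min\{p_j,p_j'\}$. Under rates $p$, put each $j$ in $Y$ independently with probability $1-r_j/p_j$. Then $Y\subseteq\{j:p_j>p_j'\}$, so $|Y|\le k$. The $z_j$ are independent with means $r_j$. The same construction for $p'$ gives the same law of $z$. ∎

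### B.2 Proof of Theorem 2

**Step 1: population inequalities.** Let $\mathbb E^\circ$ refer to the true law of $(x,Y)$ followed by independent queries with rates $1/w^\circ$. The two query processes can be coupled to disagree with probability at most $\rho$. Members of $\mathcal F$ take values in $[-1,1]$, so $|\mathbb Ef-\mathbb E^\circ f|\le2\rho$. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta/2$,

$$\sup_{f\in\mathcal F}|\hat{\mathbb E}f-\mathbb E^\circ f|\le\epsilon.$$

We work on this event. Define $J$ by replacing $\hat{\mathbb E}$ with $\mathbb E^\circ$ in (2), so that $|J-\hat J|\le2\epsilon$. Equation (1), applied under $\mathbb E^\circ$, and the identity $\mathbb E^\circ[w_j^\circ z_j]=1-\pi_j$ give $J(w^\circ)=0$. Hence $\hat J(\hat w)\le2\epsilon+1/n\le3\epsilon$.

Now let $\hat J(w)\le3\epsilon$, so $J(w)\le5\epsilon$. Put $u_j=w_j/w_j^\circ\in[1/B,B]$ and $\zeta=5B\epsilon$. Taking $v=w^\circ$ in $J(w)$ and using (1), we obtain

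$$\mathbb E\Gamma_{w,w^\circ}\le5N\epsilon,\qquad\mathbb E\Gamma_{w^\circ,w}\le5N\epsilon,\qquad|\mathbb E[\nu_j(u_j-1)]|\le\zeta.\tag{5}$$

Since $\mathbb E^\circ[z_j\mid x]=\nu_j/w_j^\circ$ and $|1-w_j^*/w_j^\circ|\le B|p_j-1/w_j^\circ|$, we also have

$$\hat{\mathbb E}[z_j|w_j-w_j^*|]\le\mathbb E[\nu_j|u_j-1|]+B\rho+B\epsilon\le\mathbb E[\nu_j|u_j-1|]+2B\epsilon.\tag{6}$$

It remains to bound $\mathbb E[\nu_j|u_j-1|]$.

**Step 2: Case-I.** First consider any pair $w,v$ and a point where $1-w_j/v_j\ge t>0$ for all $j$. Given $Y'$ in the definition of $\Gamma$, fix $k_0$ of its elements. Exactly $\binom{q-k_0}K$ sets $A$ of size $k+1$ contain them, and each has $|A\setminus Y'|\le K$. Therefore

$$\Gamma_{w,v}\ge\tbinom{q-k_0}Kt^K.\tag{7}$$

Admissibility gives $u_j(x)=c_j\omega(x)$ with positive factors. Let $h$ and $l$ index the largest and smallest $c_j$, and put $\tau=(5N\epsilon/\binom{q-k_0}K)^{1/K}$. By (5), (7) and Jensen's inequality, both $\mathbb E(1-u_h)_+$ and $\mathbb E(1-1/u_l)_+$ are at most $\tau$. As $u_l\le B$,

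$$\mathbb E(1-u_h)_+\le\tau,\qquad\mathbb E(u_l-1)_+\le B\tau.$$

The prior constraints in (5) control the opposite signs:

$$\mathbb E[\nu_h(u_h-1)_+]\le\tau+\zeta,\qquad\mathbb E[\nu_l(1-u_l)_+]\le B\tau+\zeta.$$

Let $\mu=\min\{\nu_h,\nu_l\}$ and $r=1-c_l/c_h\in[0,1)$. Because $ru_h=u_h-u_l\le(u_h-1)_++(1-u_l)_+$,

$$r\,\mathbb E[\mu u_h]\le(B+1)\tau+2\zeta.$$

Moreover, $\lambda\le\mathbb E\mu\le\mathbb E[\mu u_h]+\tau$. Hence $r\lambda\le(B+2)\tau+2\zeta$.

Every $j$ satisfies $u_j\ge(1-r)u_h$, so $(1-u_j)_+\le r+(1-u_h)_+$. Using $\lambda\le1\le B$, we conclude that

$$\mathbb E[\nu_j|u_j-1|]=\mathbb E[\nu_j(u_j-1)]+2\mathbb E[\nu_j(1-u_j)_+]\le\zeta+2r+2\tau\le\frac{8B\tau+5\zeta}\lambda.$$

Together with (6), this proves the bound in Case-I.

**Step 3: Case-II.** Put $\psi=\ln u$ and $t(x)=\|\psi(x)\|_{(k)}\le\ln B$. If $t>0$, then $k+1$ entries of $\psi$ are at least $t$, or $k+1$ entries are at most $-t$. Keeping only the corresponding set $A$ gives

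$$\Gamma_{w,w^\circ}+\Gamma_{w^\circ,w}\ge(1-e^{-t})^{k+1}\ge(t/B)^{k+1}.$$

By (5), Jensen's inequality and $N\le(qB)^{k+1}$,

$$\mathbb Et\le qB^2(10\epsilon)^{1/(k+1)}.$$

Let $x'$ be an independent copy of $x$. An entry of $\psi(x)-\psi(x')$ exceeds $t(x)+t(x')$ only if $\psi_j(x)>t(x)$ or $\psi_j(x')<-t(x')$. At most $2k$ entries do so, and the same holds for the opposite sign. Since $\psi(x)-\psi(x')\in V$,

$$\|\psi(x)-\psi(x')\|_\infty\le\Lambda\,(t(x)+t(x')).$$

The exponential is $B$-Lipschitz below $\ln B$. With $\bar u_j=\mathbb Eu_j$, it follows that $\mathbb E|u_j-\bar u_j|\le2B\Lambda\,\mathbb Et$. By (5), $|\bar u_j-1|\,\mathbb E\nu_j\le\zeta+\mathbb E|u_j-\bar u_j|$. Thus

$$\mathbb E[\nu_j|u_j-1|]\le\zeta+2\mathbb E|u_j-\bar u_j|\le\zeta+4qB^3\Lambda(10\epsilon)^{1/(k+1)}.$$

Combining this with (6) finishes the proof. ∎

### B.3 Proofs of Theorems 3 and 4

**Lemma 2.** For finitely many indices $a$, let $\xi^a$ be a fixed function of $(x,S)$ with values in $[0,b_a]$. Let $y_a\in\{0,1\}$, and let $\mathcal H_a$ be a class bounded by $2C_{\mathcal G}$. With probability at least $1-\delta/4$,

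$$Z:=\sum_a\sup_{h\in\mathcal H_a}\big|(\hat{\mathbb E}-\mathbb E)[\xi^a\ell(h,y_a)]\big|\le c\sum_a\Big(L_\ell\mathfrak R_n(\xi^a\mathcal H_a)+C_\ell\|\xi^a\|_2\sqrt{\frac\iota n}+\frac{C_\ell b_a\iota}n\Big).$$

*Proof.* Put $b=C_\ell\sum_ab_a$ and $s=C_\ell\sum_a\|\xi^a\|_2$. Writing each absolute value as a maximum over a sign makes $Z$ the supremum of one centered empirical process. Its functions are bounded by $b$ and have variance at most $s^2$. For such a process, the inequality of Bousquet (2002) states that, with probability at least $1-e^{-\iota}$,

$$Z\le\mathbb EZ+\sqrt{2\iota(s^2+2b\,\mathbb EZ)/n}+\frac{b\iota}{3n}.$$

The right side is at most $2\mathbb EZ+s\sqrt{2\iota/n}+4b\iota/(3n)$.

To bound $\mathbb EZ$, split off the constants $\ell(0,y_a)$, which contribute at most $s/\sqrt n$. For $\xi>0$, the map $t\mapsto\xi[\ell(t/\xi,y_a)-\ell(0,y_a)]$ is $L_\ell$-Lipschitz and vanishes at zero. Applying such maps coordinatewise multiplies a Rademacher average by at most $2L_\ell$ (Ledoux & Talagrand, 1991, Theorem 4.12). Symmetrization then gives

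$$\mathbb EZ\le4L_\ell\sum_a\mathfrak R_n(\xi^a\mathcal H_a)+s/\sqrt n.$$

The lemma follows because $\iota\ge1$. ∎

Set $\xi_j=w_j^*z_j$. Then $\mathbb E[\xi_j\mid x]=\nu_j$ and $\mathbb E\xi_j^2\le(1-\pi_j)B_j$.

In Cases I and II, Theorem 2 gives $\Delta(\hat w)\le\bar\Delta$ with probability at least $1-\delta/2$. In Case-0, the definition of $\hat w$ gives $\Delta(\hat w)\le\frac1q\sum_j|(\hat{\mathbb E}-\mathbb E)\xi_j|$, to which we apply Lemma 2 with a constant loss. So in every case, with probability at least $1-\delta/2$,

$$C_\ell\Delta(\hat w)\le c\Psi_n+C_\ell\bar\Delta.\tag{8}$$

*Proof of Theorem 3.* We have

$$R_{\rm H}^\ell(g)=\frac1q\sum_j\Big(\mathbb E[(1-\xi_j)\ell(g_j,1)]+\mathbb E[\xi_j\ell(g_j,0)]\Big).$$

The first expectation equals $\mathbb E[(1-\nu_j)\ell(g_j,1)]\ge0$. Since $\big||a|-b\big|\le|a-b|$ for $b\ge0$, the correction in (3) cannot increase the error of that term. Replacing $\hat w$ by $w^*$ gives

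$$|\tilde R_{\rm H}(g)-R_{\rm H}^\ell(g)|\le2C_\ell\Delta(\hat w)+\frac1q\sum_j\Big(|(\hat{\mathbb E}-\mathbb E)\ell(g_j,1)|+\sum_{y=0}^1|(\hat{\mathbb E}-\mathbb E)[\xi_j\ell(g_j,y)]|\Big).$$

This inequality is deterministic, so $\hat w$ may depend on the sample. Lemma 2 bounds the last term uniformly in $g$ by $c(L_\ell\mathfrak R_n(\mathcal G)+C_\ell\sqrt{\iota/n}+\Psi_n)$. The estimation error is at most twice the uniform deviation, and (8) completes the proof. ∎

*Proof of Theorem 4.* Add $M(1-y_j)(1-y_l)$ to the loss of each pair and use $\ell(\cdot,0)+\ell(\cdot,1)=M$. As in Wang et al. (2026), only marginal label probabilities remain:

$$R_{\rm R}^\ell(g)+C_0=\sum_{j<l}\mathbb E\big[\xi_j\ell(g_j-g_l,0)+\xi_l\ell(g_j-g_l,1)\big].$$

The left side is at least $\beta$. Hence $|\tilde R_{\rm R}-R_{\rm R}^\ell-C_0|\le|\hat R_{\rm R}-R_{\rm R}^\ell-C_0|$.

Each $\xi_j$ appears in $q-1$ terms, so replacing $\hat w$ by $w^*$ costs at most $q(q-1)C_\ell\Delta(\hat w)$. Apply Lemma 2 with $\mathcal H_a=\mathcal G-\mathcal G$ and $\mathfrak R_n(\xi_j(\mathcal G-\mathcal G))\le2\mathfrak R_n^j(\mathcal G)$. The remaining deviation is at most $cq(q-1)\Psi_n$. Doubling and using (8) proves the claim. ∎

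### B.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The functions $\ln w_j$ and $\ln v_j-\ln w_j$ lie in a vector space of dimension at most $m+1$. The bounded classes $\{w_j\}$ and $\{\mathbb I(w_j<v_j)\}$ are therefore VC-subgraph classes of index $O(m)$. For every probability measure $Q$ and $r\in(0,1)$, their $L_2(Q)$ covering numbers at radius $r$ are at most $(C/r)^{Cm}$ (van der Vaart & Wellner, 1996, Theorem 2.6.7).

Each member of $\mathcal F$ is obtained from at most $3q$ such functions through one of $2q+2$ fixed maps. For each $(x,S)$, these maps are Lipschitz with a constant depending only on $q$ and $B$. So $\mathcal F$ satisfies a covering bound of the same form, and Dudley's entropy integral gives $\mathfrak R_n(\mathcal F)\le C(q,B)\sqrt{m/n}$. Now take $w^\circ=w^*$ in Theorems 2–4. ∎

*Proof of Corollary 2.* Fix nested finite partitions $\Pi_1,\Pi_2,\dots$ that generate the Borel sets of $\mathcal X$. The admissible functions that are constant on the cells of $\Pi_i$ form a subset of a Euclidean space, so they have a countable dense subset. Enumerate the union of these subsets over $i$, and let $\mathcal W_n$ contain its first $n$ members.

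Similarly, enumerate the step functions on these partitions, with values in $\{\pm1\}$ for the Hamming loss or in $\{1,\dots,q\}$ for the ranking loss. Let $\mathcal G_n$ contain the first $n$.

For any fixed $x_0$, the function $\ln w^*$ takes values in the compact convex set $(\ln w^*(x_0)+V)\cap[0,\ln B]^q$. Its conditional expectations given $\Pi_i$ stay in that set and converge to it in $L_1$. We can therefore choose $w^\circ\in\mathcal W_n$ with $\rho\to0$.

Bayes rules can be chosen with values in the finite sets above. Step functions approximate them in probability, so the best risk in $\mathcal G_n^q$ tends to the Bayes risk. All classes have size polynomial in $n$, so their Rademacher complexities are $O(\sqrt{\ln n/n})$. Apply Theorems 3 and 4 with $\delta=n^{-2}$, and then the Borel–Cantelli lemma. ∎

### B.5 Proof of Theorem 5

Constants in this subsection depend only on $q$.

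**Upper bounds.** Use the one-hot feature map in Corollary 1 and the ramp loss. Let $\mathcal G$ contain all functions into $\{\pm1\}$ or $\{1,\dots,q\}$, respectively. Then $w^*\in\mathcal W$, the class $\mathcal G^q$ contains a Bayes rule, and $\mathfrak R_n(\mathcal G)\le C\sqrt{m/n}$. The learners do not depend on $\delta$, so integrating their tail bounds proves the upper bounds.

For the lower bounds we use the methods of Le Cam and Assouad (Tsybakov, 2009, Chapter 2). Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. If $nH^2(P,Q)\le1/4$, the $n$-sample laws have total variation distance at most $1/2$. Every test between them then has average error at least $1/4$.

The next lemma trades a change in the rates against a change in the labels.

**Lemma 3.** Let $K\ge2$ and $0<t\le1/q$. Let $\nu^0\in[0,1]^q$ satisfy $\sum_j\nu_j^0=q-k_0$. For each $\theta\in[1-t,1]^q$, there is a law of $Y$ with $k_0\le|Y|\le k$ and $\nu_j=\theta_j\nu_j^0$, such that the laws $Q_\theta$ of $z$ under the rates $p_j=1/(2\theta_j)$ satisfy

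$$H^2(Q_\theta,Q_{\theta'})\le Ct^{2K}\quad\text{for all }\theta,\theta'\in[1-t,1]^q.$$

*Proof.* The vector $\mathbf1-\nu^0$ is a convex combination of indicators of $k_0$-subsets. So there is a random set $Y_0$ of size $k_0$ with $p(j\notin Y_0)=\nu_j^0$. Condition on $Y_0$. Let $\mu$ be the law of a set $E\subseteq\mathcal Y\setminus Y_0$ that contains each $j$ independently with probability $1-\theta_j$. Writing $[E]$ for the point mass at $E$, define

$$\mu'=\mu+\sum_{|E|\ge K}\mu(E)\Big(\sum_{j\in E}[\{j\}]-[E]-(|E|-1)[\emptyset]\Big).$$

The correction preserves the total mass and every inclusion probability. It removes all sets of size at least $K$, and $\mu'$ is nonnegative on nonempty sets. Their total mass is at most $\sum_E|E|\mu'(E)\le qt\le1$. Hence $\mu'$ is a probability measure. Also,

$$\|\mu'-\mu\|_1\le2q\,\mu(|E|\ge K)\le2q(qt)^K.$$

Take $Y=Y_0\cup E$ with $E\sim\mu'$. It has the required size and marginals.

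If $E$ were drawn from $\mu$, the $z_j$ with $j\notin Y_0$ would be independent with mean $\theta_jp_j=1/2$. Call this uniform law $U$; it does not depend on $\theta$. The actual conditional law $Q$ is supported on the same cube, so

$$H^2(Q,U)\le\sum\frac{(Q-U)^2}U\le2^q\|\mu'-\mu\|_1^2\le Ct^{2K}.$$

Apply the triangle inequality for $H$, and average over $Y_0$ using the joint convexity of $H^2$. ∎

From now on $t\le1/(2q)$. A *state* is a law of $Y$ together with a vector of rates. All rates below lie in $[1/2,1]$.

**Hamming loss.** We first construct two states.

- If $K\ge2$, take $\nu_1^0=1/(2-t)$ and $\nu_j^0=(q-k_0-\nu_1^0)/(q-1)$ for $j>1$. These numbers lie in $[3/(7q),1]$. Apply Lemma 3 with $\theta=\mathbf1$ and with $\theta=(1-t)\mathbf1$.
- If $K=1$, set all rates to $1/2$. With probability $1/2\pm t/4$, let $Y$ be a uniform $k$-subset of $\{2,\dots,q\}$. Otherwise, let it be $\{1\}$ together with a uniform $(k-1)$-subset of $\{2,\dots,q\}$.

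In both constructions, $\nu_1\ge1/2+t/4$ in one state and $\nu_1\le1/2-t/4$ in the other. All $\nu_j$ are at least $1/(4q)$. Within each state the rates are equal across labels. The two laws of $z$ satisfy $H^2\le Ct^{2K}$.

Let $x$ be uniform on $r=\lfloor m/2\rfloor$ pairs of points. In each pair, assign the two states in either order. This gives $2^r$ problems in $\mathcal P_m$, all with the same priors. Two problems that differ in one pair satisfy $H^2\le Ct^{2K}/r$.

Take $t=c(m/n)^{1/(2K)}$ with $c$ small enough that $nH^2\le1/4$. Averaged over the problems, any learner disagrees with the Bayes decision for label 1 at the first point of each pair with probability at least $1/4$. Each disagreement costs at least $\frac1q\cdot\frac1{2r}\cdot\frac t2$. The expected excess risk is therefore at least $t/(16q)$.

**Ranking loss.** At a given point, placing $j$ above $l$ costs $\nu_j-\nu_l$ more than the reverse order. Sorting by $\nu$ optimizes all pairs at once. It thus suffices to find two problems on two equally likely points $x_1,x_2$ with three properties: equal priors, $H^2\le Ct^{2K}$, and values of $\nu_1(x_1)-\nu_2(x_1)$ of opposite signs and magnitude at least $ct$. Taking $t$ to be a small multiple of $n^{-1/(2K)}$ then gives the bound.

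If $K=1$, use rates $1/2$ and the two laws with densities $1\pm t(y_1-y_2)$ relative to the uniform law on $k$-subsets. Assign them to $x_1,x_2$ in either order. Then $\nu_1-\nu_2=\mp t\,p_{\rm unif}(y_1\ne y_2)$, and this probability is positive because $1\le k\le q-1$. The priors agree, $H^2\le Ct^2$, and $\nu_j\ge(1-t)/q$.

If $K\ge2$, put $\kappa=1-k_0/q\in[1/q,1-1/q]$, $\gamma=1/(48q^2)$ and $\mathbf d=(1,-1,0,\dots,0)$. Define

$$\nu^0(x_1)=\kappa\mathbf1-\gamma t\,\mathbf d,\qquad\nu^0(x_2)=\kappa\mathbf1+\frac{\mathbf d}{2q},$$

$$r_j=\frac{\nu_j^0(x_2)}{\nu_j^0(x_1)+\nu_j^0(x_2)},\qquad\alpha_j=\frac1{1-tr_j}.$$

In the first problem, take $\theta_j=1-t$ at both points. In the second, take $\theta_j(x_1)=(1-t)\alpha_j$ and $\theta_j(x_2)=(1-t)^2\alpha_j$. All these values lie in $[1-2t,1]$, so Lemma 3, with $2t$ in place of $t$, gives $H^2\le Ct^{2K}$.

Both problems have product-form rates and $\nu_j\ge1/(4q)$. Their priors agree because

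$$\alpha_j\big(\nu_j^0(x_1)+(1-t)\nu_j^0(x_2)\big)=\nu_j^0(x_1)+\nu_j^0(x_2).$$

At $x_1$, the first problem has $\nu_1-\nu_2=-2\gamma t(1-t)\le-\gamma t$. For the second, note that $r_1\ge1/2+1/(8q)$ and $r_2\le1/2$. Hence $\alpha_1-\alpha_2\ge t/(8q)$, while $\alpha_j\le2$. At $x_1$ this gives

$$\nu_1-\nu_2=(1-t)\big[\kappa(\alpha_1-\alpha_2)-\gamma t(\alpha_1+\alpha_2)\big]\ge(1-t)(6\gamma t-4\gamma t)\ge\gamma t.$$

This proves part (a).

**Part (b).** After relabeling, choose $v\in V$ with $v_1=\|v\|_\infty=1$. Apply Lemma 3 with $K=k+1$, $\nu^0=\mathbf1$ and $\theta_j^\pm=\exp(-t(\pm v_j)_+)$. The log-rates of the two states differ by $tv\in V$. Assigning the states to two equally likely points in either order gives two Case-II problems with equal priors and $H^2\le Ct^{2k+2}$.

Let $\mathcal G=\{g,-g\}$, where $g(x_1)=1$ and $g(x_2)=-1$. The 0-1 risks of $g$ and $-g$ for label 1 differ by $\nu_1(x_1)-\nu_1(x_2)=\mp(1-e^{-t})$, with opposite signs in the two problems. The wrong choice costs at least $t/(2q)$. Take $t$ to be a small multiple of $n^{-1/(2k+2)}$. ∎

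### B.6 Proof of Theorem 6

For each change we give two problems on two equally likely points. They have the same priors and the same law of $(x,S)$, but their Bayes decisions for label 1 are opposite with a fixed margin. No learner can be consistent on both. In items 1, 2 and 4, the problems assign two states to the points in opposite orders.

1. Let the labels be independent. In one state $(\nu_j,p_j)=(3/4,1/3)$ for all $j$, and in the other $(\nu_j,p_j)=(1/3,3/4)$. In both, the $z_j$ are independent with mean $1/4$.

2. Let $\mathcal Y\setminus Y$ be a uniform subset of size 1 in one state and of size 2 in the other. Exclude exactly one of its elements, chosen uniformly. Then $(\nu_j,p_j)$ is $(1/3,1)$ or $(2/3,1/2)$. In both states the excluded label is uniform on $\mathcal Y$.

3. Fix $(y_2,y_3)=(0,1)$ at $x_1$ and $(y_2,y_3)=(1,0)$ at $x_2$, and let $\nu_1=1/(4e)$. The first problem has $a=(1,3/4,1/3)$ and $(e(x_1),e(x_2))=(1/3,3/4)$. The second has $a=(1,1/3,3/4)$ and $(e(x_1),e(x_2))=(3/4,1/3)$. At each point of either problem, label 1 and the surely irrelevant label are excluded independently with probability $1/4$.

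4. Let labels 2 and 3 always be irrelevant, with rate $1/2$. Let $(\nu_1,p_1)$ be $(3/4,1/3)$ in one state and $(1/3,3/4)$ in the other. The law of $z$ is the same in both, and a rate matrix on two points has rank at most two. ∎
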